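# When Do Misspecified Beliefs Converge? Active Learning beyond Two States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg, Romanyuk and Strack characterize the long-run beliefs of a misspecified Bayesian who experiments optimally and considers two states possible. We ask how far such a characterization extends. In generic models with any finite number of states, a graph of Kullback-Leibler comparisons decides whether beliefs converge with positive probability, and they converge almost surely if the graph is acyclic. With three states, the sign of one further explicit number decides almost sure convergence. The two-state zero-one law then fails, and patience matters even though every action is informative. With a fixed larger number of states, no computable characterization exists: at every discount rate, it is undecidable whether beliefs converge almost surely from every prior.

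## 1 Introduction

An agent with a wrong model may never settle on a belief, because acting on one hypothesis can produce evidence for another (Nyarko (1991)). Fudenberg, Romanyuk and Strack (2016), henceforth FRS, determine when this happens to a forward-looking agent who observes payoffs with Brownian noise and entertains two states. When all actions are informative, their Proposition 1 reduces the question to two signs. The probability of convergence is then zero or one, whatever the prior and the discount rate.

We study the same model with $n$ states. Draw an arrow from $\theta$ to $\theta'$ if $\theta'$ fits the data better than $\theta$ when the agent takes the action that is best in $\theta$. We prove three results for generic models.

1. For every $n$, beliefs converge with positive probability if and only if this graph has a sink. They converge almost surely if it has no cycle (Theorem 1).
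2. For $n=3$, the remaining case is decided by the sign of an explicit growth rate, which depends on the discount rate (Theorem 2 and Corollary 1).
3. There is $n_0$ such that, for each fixed $n\ge n_0$, almost sure convergence from every prior is undecidable (Theorem 3).

The third result is the main one. It shows that the lack of a general convergence criterion cannot be remedied. Our genericity assumption excludes the uninformative actions that FRS allow. This narrows the first two results and strengthens the third.

Later work gives necessary conditions and sufficient conditions for convergence, building on Berk (1966) and Esponda and Pouzo (2016). Fudenberg, Lanzani and Strack (2021) show that limit actions are uniform Berk-Nash equilibria. They also show that uniformly strict equilibria are locally stable and, under further assumptions, attract from every prior. The first two parts of Theorem 1 are close analogues of those results. Its third part uses successive elimination in the spirit of Frick, Iijima and Ishii (2023), but needs no knowledge of behavior at intermediate beliefs. Bohren and Hauser (2021) give sign conditions for social learning, and Esponda, Pouzo and Yamamoto (2021) describe action frequencies by a differential inclusion. For Thompson sampling, Dai, Chen and Qian (2026) classify the two-state case and give sufficient conditions with more states.

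The growth rate in Theorem 2 is an invasion rate in the sense of stochastic ecology. Hening, Nguyen and Schreiber (2022) use such rates to classify three-species systems, and our graph resembles the invasion graphs of Hofbauer and Schreiber (2022). Those results do not apply here, because our noise is one-dimensional and our coefficients come from an unknown, discontinuous optimal policy.

Undecidability is known for piecewise affine systems (Blondel et al. (2001)), constrained random walks (Gamarnik (2002)) and replicator dynamics (Andrade, Frongillo and Piliouras (2022), Hirota (2026)). Those constructions use an explicit deterministic law of motion, and noise can restore computability (Braverman, Grigo and Rojas (2012)). Here the computation must survive permanent noise, an arbitrary prior, and whatever experiments the agent chooses. We borrow from Blondel et al. the device of restarting a counter machine with a growing time budget, and from Pemantle (1990) the idea that noise drives a process off unstable sets.

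## 2 The Model

The action set $A$ and the state set $\Theta$ are finite, with $|\Theta|=n\ge2$. The agent observes her payoffs, which objectively follow
$$d\pi_t=\tilde\pi(a_t)\,dt+\sigma(a_t)\,dW_t,\qquad \sigma>0 .$$
She believes that the drift is $\pi^\theta(a_t)$ for some $\theta\in\Theta$. Her prior $p_0$ always has full support, and her posterior is $p_t$. She discounts at rate $r\in(0,\infty]$, where $r=\infty$ means myopia. Write $\pi^p=\sum_\theta p(\theta)\pi^\theta$.

A *strategy* is a progressively measurable $A$-valued process on a filtered probability space that satisfies the usual conditions and carries the Brownian motion $W$. Probabilities are objective unless stated otherwise.

Throughout, the model is *generic* in the following sense.

- **(G1)** Each $\pi^\theta$ has a unique maximizer $a^\theta$.
- **(G2)** For each $a$, the numbers $|\pi^\theta(a)-\tilde\pi(a)|$, $\theta\in\Theta$, are distinct.

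In particular, every action distinguishes every pair of states.

## 3 Illustrative Example: An Experiment That Prevents Convergence

Let $\sigma\equiv1$ and $z\ge10$, and let payoffs be as follows.

| | $a^0$ | $a^1$ | $\hat a$ |
|---|---|---|---|
| $\pi^0$ | $1$ | $0$ | $-1$ |
| $\pi^1$ | $0$ | $1$ | $-9$ |
| $\pi^2$ | $-1$ | $-3/2$ | $-z$ |
| $\tilde\pi$ | $-1$ | $-1$ | $0$ |

States 0 and 1 undermine each other, as in Nyarko's cycle. State 2 fits best under both $a^0$ and $a^1$, so it should eventually end the cycle. But a patient agent who hesitates between 0 and 1 pays for the experiment $\hat a$, whose results discredit state 2.

**Claim 1.** *(i) The myopic agent's beliefs converge almost surely from every prior. (ii) Fix a small enough $r>0$. If $z$ is large, then on a nonempty open set of priors the probability of convergence lies strictly between zero and one.*

With two states and informative actions, neither this dependence on $r$ nor an intermediate probability can occur. Section 6 proves the claim.

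## 4 Optimization and Learning with Many States

### 4.1 Evolution of Beliefs

Put $e(\theta,a)=(\pi^\theta(a)-\tilde\pi(a))/\sigma(a)$. The Kullback-Leibler divergence of state $\theta$ under action $a$ is $K(\theta,a)=e(\theta,a)^2/2$. By Bayes' rule $p_t(\theta)\propto \exp L_t(\theta)$, where
$$L_t(\theta)=\log p_0(\theta)+\int_0^t e(\theta,a_u)\,dW_u-\int_0^tK(\theta,a_u)\,du .$$
On $\mathcal F_t$, the law in state $\theta$ has density $\exp(L_t(\theta)-L_0(\theta))$. The subjective law is the $p_0$-mixture of these laws, and $\mathbb E^{s}$ denotes its expectation.

State $\theta$ *leads by $G$* at $t$ if $L_t(\theta)-L_t(j)>G$ for all $j\ne\theta$. We call $\max_jL_t(j)$ the *top*.

### 4.2 The Kullback-Leibler Graph

Write $\theta\to j$, and call $j$ a *successor* of $\theta$, if $K(j,a^\theta)<K(\theta,a^\theta)$. A *sink* is a state with no successor. The *core* is the set of states from which a directed cycle can be reached.

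### 4.3 Optimal and Admissible Behavior

For $r<\infty$, let $v(p_0)$ be the supremum over strategies of $\int_0^\infty re^{-rt}\,\mathbb E^s[\pi^{p_t}(a_t)]\,dt$. The *loss* of a strategy at the integer time $k$ is
$$v(p_k)-\int_k^\infty re^{-r(t-k)}\,\mathbb E^s[\pi^{p_t}(a_t)\mid\mathcal F_k]\,dt .$$
For $r=\infty$, put $v(p)=\max_a\pi^p(a)$ and define the loss as $\int_k^{k+1}\mathbb E^s[v(p_t)-\pi^{p_t}(a_t)\mid\mathcal F_k]\,dt$.

With three or more states the belief diffusion is degenerate, and we do not assume that the supremum is attained. We prove our results for a class of strategies that is nonempty and contains all optimal ones.

Fix $M>0$ and a sequence $\varepsilon_k\to0$. From now on, *leads* means leads by $M$. A strategy is *admissible* if, almost surely:

- **(D)** for almost every $t$, if $\theta$ leads throughout $[\lfloor t\rfloor,t]$, then $a_t=a^\theta$;
- **(O)** the loss at each integer time $k$ is at most $\varepsilon_k$.

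**Lemma 1.** *For each $r$ one can choose $M$ and $(\varepsilon_k)$ so that, for every prior, admissible strategies exist and every optimal strategy is admissible.*

The results below hold for any choice of $M$ and $(\varepsilon_k)$, and for every admissible strategy.

For $F\subseteq\Theta$, call a time *$F$-clear* if every state outside $F$ is more than $M$ below the top. The next lemma says that any plausible state has a chance of taking over.

**Lemma 2.** *For all $D,G>0$ there are an integer $T$ and $c>0$ with the following property. Let $\rho$ be a stopping time. On the event that $\rho<\infty$ and $\theta$ is within $D$ of the top at $\rho$, each of the following has conditional probability at least $c$.*

*(i) State $\theta$ leads by $G$ at time $\lceil\rho\rceil+T$.*

*(ii) For a given $F\ni\theta$ containing no successor of $\theta$: state $\theta$ leads from $\lceil\rho\rceil+T$ until the first later time that is not $F$-clear, and if there is no such time, $L_t(\theta)-L_t(j)\to\infty$ for all $j\in F\setminus\{\theta\}$.*

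Both lemmas are proved in the appendix.

## 5 Asymptotic Beliefs and Actions: A Characterization and Its Limit

**Theorem 1.** *For any number of states, any discount rate and any prior:*

1. *Almost surely, if beliefs converge, the limit is a point mass $\delta_\theta$ on a sink $\theta$, and the action is eventually $a^\theta$.*
2. *Each sink is the limit with positive probability.*
3. *Almost surely, either beliefs converge or the weight they put on the core tends to one.*

*Hence convergence has positive probability if and only if the graph has a sink, and has probability one if the graph is acyclic.*

The proofs of this section are in the appendix. Here the idea is that a sink captures the agent unless its probability vanishes. Once the sinks have vanished, the same applies to the sinks of the remaining graph, and so on.

The smallest nonempty core is a cycle $0\rightleftarrows1$. In that case define
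$$I(a)=\frac{\pi^1(a)-\pi^0(a)}{\sigma(a)},\qquad \Delta(a)=K(0,a)-K(1,a),$$
so that $\Delta(a^0)>0>\Delta(a^1)$. We add one more generic assumption.

- **(G3)** Distinct actions have distinct values of $I(a)$ and distinct pairs $(\pi^0(a),\pi^1(a))$.

Let $\bar v(\bar p)$ be the value at the belief that puts $\bar p$ on state 1 and $1-\bar p$ on state 0. By Theorem 1 of FRS, for $r<\infty$ this function is convex, is twice continuously differentiable on $(0,1)$, and satisfies
$$\bar v(\bar p)=\max_a\{\pi^{\bar p}(a)+I(a)^2y(\bar p)\},\qquad y(\bar p)=\frac{\bar p^2(1-\bar p)^2\,\bar v''(\bar p)}{2r}.\tag{5.1}$$
For $r=\infty$ the same equation holds with $y=0$.

Let $\bar a(x)$ be the maximizer at log-odds $x$. We show that it is unique for almost every $x$, equals $a^0$ for very negative $x$, and equals $a^1$ for large $x$. The stationary density of the two-state log-odds is
$$\mu(x)\propto\frac{e^{J(x)}}{I(\bar a(x))^2},\qquad J(x)=\int_0^x\frac{2\Delta(\bar a(u))}{I(\bar a(u))^2}\,du .$$
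Define
$$\alpha(a)=\int_{\{\bar a=a\}}\mu(x)\,dx,\qquad \Lambda_\theta=\sum_a\alpha(a)\,[K(0,a)-K(\theta,a)].\tag{5.2}$$
Thus $\Lambda_\theta$ is the rate at which an unlikely state $\theta$ gains on the cycle.

**Theorem 2.** *Let $n$ be arbitrary, let the core be $\{0,1\}$, and assume (G3).*

1. *Almost surely, if beliefs do not converge, the empirical action frequencies converge to $\alpha$.*
2. *If $\Lambda_\theta>0$ for some $\theta\notin\{0,1\}$, beliefs converge almost surely from every prior.*
3. *If $\Lambda_\theta<0$ for all $\theta\notin\{0,1\}$, then for every $\eta>0$ there is a nonempty open set of priors from which beliefs converge with probability at most $\eta$.*

**Corollary 1.** *With three states, exactly one of the following holds.*

1. *The graph has no sink. Beliefs converge with probability zero.*
2. *The graph is acyclic. Beliefs converge with probability one.*
3. *After relabeling, $0\rightleftarrows1$ and state 2 is a sink. Beliefs converge with positive probability from every prior. If (G3) holds and $\Lambda_2\neq0$, this probability is one for every prior if and only if $\Lambda_2>0$.*

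*Proof.* If the graph has both a sink and a cycle, the cycle consists of the other two states, and they form the core. Apply Theorems 1 and 2. □

One might hope to continue in this way, computing more growth rates as $n$ increases. The next result rules this out.

**Theorem 3.** *There is $n_0$ such that, for each $n\ge n_0$, one can compute from $N\in\mathbb N$ a generic model $\mathcal M_N$ with the following properties. It has $n$ states and $n$ actions, $\sigma\equiv1$, $\tilde\pi\equiv0$, and subjective payoffs whose squares are rational. Its graph does not depend on $N$. For a fixed undecidable set $\mathcal H\subset\mathbb N$ and every $r\in(0,\infty]$:*

1. *If $N\in\mathcal H$, beliefs converge almost surely from every prior.*
2. *If $N\notin\mathcal H$, then for every $\eta>0$ there is a prior from which the probability of convergence lies in $(0,\eta]$.*

*Consequently no algorithm decides whether beliefs converge almost surely from every prior, even when $n$, $r$ and the graph are fixed.*

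The intuition is that the most likely state acts as the current line of a program, and the log-likelihood gaps of the other states act as its memory. Each state keeps the lead longer than the one before, so the memory grows faster than the noise. The program repeatedly erases its workspace and reruns a counter machine, which removes the influence of the prior. It reaches the only sink if the machine halts.

Theorems 1 and 3 use (D) but not (O). They therefore apply to any agent who takes the best action for a state when she is nearly certain of it.

## 6 Examples

### 6.1 The Costly Experiment

*Proof of Claim 1.* The vectors $K(\cdot,a)$ for $a^0$, $a^1$ and $\hat a$ are $(2,\frac12,0)$, $(\frac12,2,\frac18)$ and $(\frac12,\frac{81}2,\frac{z^2}2)$. The best action in state 2 is $a^0$. So $0\rightleftarrows1$ and state 2 is a sink. The values of $I$ are $-1$, $1$ and $-8$, and (G1)–(G3) hold. We have
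$$\Lambda_2=2\alpha(a^0)+\tfrac38\alpha(a^1)-\tfrac12(z^2-1)\alpha(\hat a).$$
For the myopic agent $\alpha(\hat a)=0$, so $\Lambda_2>0$.

Now let $r<\infty$. If $\hat a$ is not the unique maximizer in (5.1) at $\bar p=\frac12$, then $\bar v(\frac12)=\frac12+y\ge-5+64y$, which gives $\bar v(\frac12)<0.6$. But $\bar v(\frac12)\to1$ as $r\to0$, since the agent can learn for a long fixed time and then act. So for small $r$, the action $\hat a$ is the unique maximizer near $\frac12$, and $\alpha(\hat a)>0$. Since $\alpha$ does not depend on $z$, we get $\Lambda_2<0$ for large $z$. Apply Theorems 1 and 2. □

### 6.2 Two States

With two states, state 1 is a sink if and only if $\Delta(a^1)>0$, and state 0 is a sink if and only if $\Delta(a^0)<0$. The graph is either acyclic or has no sink. Theorem 1 therefore recovers Proposition 1 of FRS for generic models. Their zero-one law holds because two vertices cannot carry both a sink and a cycle.

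## 7 Conclusion

Whether misspecified beliefs can converge is settled by finitely many sign comparisons, for any number of states. Whether they must converge has an explicit answer with three states and no computable answer with many. Our $n_0$ is large, and we do not know the smallest $n$ at which undecidability sets in. We also leave open the boundary case $\Lambda_2=0$ and the three-state classification with uninformative actions.

# Appendix

## A Proofs

We use Lévy's zero-one law repeatedly: $\mathbb P(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely for $E\in\mathcal F_\infty$. Vector norms are maximum norms.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $r<\infty$. We use an interchange argument of the kind familiar from bandit theory, with constants that do not depend on the period length.

*Discretization.* For $h\in\{1,\frac12,\frac14,\dots\}$, an *$h$-strategy* changes action only at multiples of $h$. Put $\beta=e^{-rh}$. Let $P_a\varphi(p)$ be the subjective expectation of $\varphi(p_h)$ when $p_0=p$ and $a$ is played, and let $T_a\varphi=(1-\beta)\pi^p(a)+\beta P_a\varphi$. Let $v_h$ solve $v_h=\max_aT_av_h$, and put $w_a=v_h-T_av_h\ge0$. By telescoping, an $h$-strategy with payoff $U$ satisfies
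$$v_h(p_0)-U=\sum_{i\ge0}\beta^i\,\mathbb E^s[w_{a_{ih}}(p_{ih})].\tag{A.1}$$

Every strategy is a limit of $h$-strategies, in measure on bounded time intervals. Likelihoods, beliefs and payoffs converge along such approximations, so $v_h\uparrow v$. The convergence is uniform, because these functions are suprema of linear functions with uniformly bounded coefficients.

*Interchange.* Fix $\theta$, and write $b=a^\theta$ and $q=1-p(\theta)$. By (G1) there are $\gamma,B>0$ with
$$D_a(p):=\pi^p(b)-\pi^p(a)\ge\gamma-Bq\qquad(a\ne b).$$
The operators $P_a$ fix affine functions. They also commute, since the order of two experiments does not affect the law of the posterior. Computing $T_bT_av_h-T_aT_bv_h$ in two ways gives
$$w_a+\beta P_aw_b-w_b-\beta P_bw_a=(1-\beta)^2D_a.\tag{A.2}$$

*A barrier.* Let $f(q)$ be the $C^1$ function that vanishes on $[0,\delta]$, has $f''=B/\delta$ on $(\delta,2\delta)$, and is affine afterwards. Then $f(q)\ge B(q-2\delta)$.

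Subjectively, $q_t$ is a martingale with volatility at most $\bar eq_t$, where $\bar e=2\max|e|$. By Itô's formula, $P_af\le f+2B\bar e^2\delta h$. Choose $\delta$ so that $2B\delta$ and $2B\bar e^2\delta/r$ are at most $\gamma/4$. Since $\beta h\le(1-\beta)/r$ and $D_a\ge\frac34\gamma-f$,
$$\beta P_af-(1-\beta)D_a\le f-(1-\beta)\gamma/2\qquad(a\ne b).\tag{A.3}$$

Suppose that $m=\sup(w_b-(1-\beta)f)$ is positive. Wherever $w_b>0$, some $a\ne b$ has $w_a=0$. There (A.2) and (A.3) give
$$w_b\le\beta P_aw_b-(1-\beta)^2D_a\le\beta m+(1-\beta)f .$$
So $m\le\beta m$, a contradiction. Hence $w_b\le(1-\beta)f$. Substituting this in (A.2) and using (A.3),
$$w_a\ge\beta P_bw_a+(1-\beta)^2\gamma/2\quad\text{on }\{q\le\delta\},\qquad a\ne b.\tag{A.4}$$
Thus $b$ is the only optimal action of the $h$-problem when $q\le\delta$.

*Optimal strategies.* Starting from $q\le\delta/2$, the martingale $q_t$ stays below $\delta$ with probability at least $\frac12$. Iterating (A.4) therefore gives $w_a\ge(1-\beta)\gamma/4$ on $\{q\le\delta/2\}$. Insert this in (A.1) and let $h\to0$. By Fatou's lemma, any strategy with payoff $U$ satisfies
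$$v(p_0)-U\ge\frac\gamma4\int_0^\infty re^{-rt}\,\mathbb E^s\big[\mathbf 1\{q_t<\delta/2,\ a_t\ne b\}\big]\,dt .$$
Take $\delta$ to work for all $\theta$, and take $M$ with $ne^{-M}\le\delta/2$. Then optimal strategies satisfy (D). They have zero loss at each time $k$, since otherwise switching at $k$ to an optimal $h$-policy, on a suitable event and with $h$ small, would raise the payoff.

*Existence.* On $[k,k+1)$, follow an optimal Markov policy for $h=2^{-k}$. This satisfies (D) by (A.4). Because $v_h$ increases as $h$ falls, the continuation payoff at $k$ is at least $v_{2^{-k}}(p_k)$. So (O) holds with $\varepsilon_k=\sup(v-v_{2^{-k}})$.

For $r=\infty$, optimal strategies satisfy (D) for large $M$ by (G1). Myopic best replies on the same grids satisfy (D) and have loss $O(2^{-k/2})$. □

*Proof of Lemma 2.* (i) Put $k=\lceil\rho\rceil+T$. Let $\mathbb Q$ have conditional density $Z=\exp(L_k(\theta)-L_\rho(\theta))$ given $\mathcal F_\rho$. Under $\mathbb Q$, on $[\rho,k]$, the process $L(\theta)-L(j)$ has bounded volatility and drift $\frac12(e(\theta,a_t)-e(j,a_t))^2$. By (G2) this drift is bounded away from zero.

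For large $T$, the event $E$ in (i) therefore has conditional $\mathbb Q$-probability at least $\frac12$. By Cauchy-Schwarz,
$$\tfrac14\le\mathbb P(E\mid\mathcal F_\rho)\,\mathbb E[Z^2\mid\mathcal F_\rho]\le\mathbb P(E\mid\mathcal F_\rho)\exp\big((T+1)\max e^2\big).$$

(ii) Apply (i) with a large margin $G'$. By (D), the agent plays $a^\theta$ from $k$ until the first time $\zeta$ at which $\theta$ does not lead. Until then, each $L(\theta)-L(j)$ with $j\in F\setminus\{\theta\}$ coincides with a Brownian motion with positive drift, started above $G'$.

If $G'$ is large, then with conditional probability at least $\frac12$ all these Brownian motions stay above $M+1$ and tend to infinity. On that event, if $\zeta<\infty$, the lead is lost to a state outside $F$, so $\zeta$ is not $F$-clear. □

### A.2 Proof of Theorem 1

*Part 1.* By Lemma 2(i) and Lévy's law, for each $m$ and $\theta$ the event that $p_t(\theta)\in[\frac1m,1-\frac1m]$ for all $t\ge m$ is null. So any limit is a point mass $\delta_\theta$, and by (D) the action is eventually $a^\theta$. If $\theta\to j$, then $L_t(j)-L_t(\theta)\to\infty$ because $W_t/t\to0$. This is a contradiction.

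*Part 2.* Apply Lemma 2(ii) with $\rho=0$ and $F=\Theta$.

*Part 3.* The states outside the core span an acyclic graph that no arrow leaves. List them as $\theta_1,\theta_2,\dots$ so that each comes after its successors. Put $F_l=\Theta\setminus\{\theta_1,\dots,\theta_{l-1}\}$. We show by induction that $p_t(\theta_l)\to0$ almost surely on the event of nonconvergence.

For integers $m$ and $D$, let $E$ be the event that:

- beliefs do not converge;
- $p_t(F_l)\to1$, and all times $t\ge m$ are $F_l$-clear;
- $\theta_l$ is within $D$ of the top at arbitrarily late times.

By the induction hypothesis, it suffices to show that each such $E$ is null. For $k\ge m$, let $\rho_k$ be the first time from $k$ on at which $\theta_l$ is within $D$ of the top. The event of Lemma 2(ii) for $\rho_k$, $\theta_l$ and $F_l$ is disjoint from $E$, since together they would force $p_t\to\delta_{\theta_l}$. So $\mathbb P(E\mid\mathcal F_{\rho_k})\le1-c$ whenever $\rho_k<\infty$. On $E$ all the $\rho_k$ are finite, so Lévy's law gives $\mathbb P(E)=0$. □

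### A.3 Proof of Theorem 2

At log-odds $x$, let $w(x,a)=\bar v-\pi^{\bar p}(a)-I(a)^2y\ge0$ be the slack in (5.1). We first check the stated properties of $\bar a$.

Suppose that $a\neq a'$ both have zero slack on a set of positive measure. On that set,
$$(I(a)^2-I(a')^2)\,y=\pi^{\bar p}(a')-\pi^{\bar p}(a).$$
If $r<\infty$ and $I(a)^2\ne I(a')^2$, then $y$, and hence $\bar v$, agrees there with an affine function of $\bar p$. So $\bar v''=0$ almost everywhere on the set. In every case, then, the left side vanishes almost everywhere on the set, which contradicts (G3).

As $x\to\infty$ we have $\bar v\to\pi^1(a^1)$. Since $y\ge0$ and $w(x,a^1)\ge0$, it follows that $y\to0$. Hence $w(x,a)\to\pi^1(a^1)-\pi^1(a)$, which is positive for $a\ne a^1$. The case $x\to-\infty$ is symmetric. It follows also that the set
$$B_\kappa=\{x: w(x,a)<\kappa\text{ for some }a\ne\bar a(x)\}$$
has Lebesgue measure tending to zero as $\kappa\to0$.

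Put $R_t=L_t(1)-L_t(0)$, so that $dR_t=\Delta(a_t)dt+I(a_t)dW_t$. Let $m_t=\int_0^t\mathbf 1\{a_u\ne\bar a(R_u)\}\,du$.

**Lemma 3.** *For each $\epsilon>0$ there are $\delta\in(0,1)$ and $k_0$, independent of the prior and the admissible strategy, such that $\mathbb E[m_{k+1}-m_k\mid\mathcal F_k]\le\epsilon$ whenever $k\ge k_0$ and $p_k(\{0,1\})\ge1-\delta$.*

*Proof.* Condition on $\mathcal F_k$, and let $r<\infty$. Let $\mathbb Q$ be the mixture of the laws in states 0 and 1, with weights proportional to $p_k(0)$ and $p_k(1)$. Replacing $p_k$ by these weights changes both the value and the continuation payoff by $O(\delta)$. By Itô's formula and (5.1), the two-state value minus the two-state continuation payoff equals $\int_k^\infty re^{-r(t-k)}\mathbb E_{\mathbb Q}[w(R_t,a_t)]dt$. So (O) gives
$$\mathbb E_{\mathbb Q}\int_k^{k+1}w(R_t,a_t)\,dt\le C(\varepsilon_k+\delta).$$
For $r=\infty$ the same bound holds with $\mathbb Q$ the subjective law. Indeed, $w(R_t,a_t)$ exceeds the flow loss by at most $C(1-p_t(\{0,1\}))$, which is a subjective martingale.

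Let $X=\int_k^{k+1}\min\{1,w(R_t,a_t)/\kappa\}dt$, and let $Z$ be the density of $\mathbb Q$ over $[k,k+1]$. By Jensen's inequality, $\mathbb E[Z^{-1}]\le\exp(\max e^2)$. Since $0\le X\le1$, Cauchy-Schwarz gives $\mathbb EX\le C(\mathbb E_{\mathbb Q}X)^{1/2}$.

By Tanaka's formula, the expected local time of $R$ over $[k,k+1]$ is bounded uniformly in the level. As $I^2$ is bounded away from zero, the expected time that $R$ spends in $B_\kappa$ is at most $C\,\mathrm{Leb}(B_\kappa)$. Therefore
$$\mathbb E[m_{k+1}-m_k\mid\mathcal F_k]\le C\,\mathrm{Leb}(B_\kappa)+C\sqrt{(\varepsilon_k+\delta)/\kappa}.$$
Choose $\kappa$ first, and then $\delta$ and $k_0$. □

*Proof of Theorem 2.* Below, $N_t$ denotes the running maximum of the absolute values of finitely many martingales that start at zero and have uniformly bounded volatility.

When $|R|$ exceeds some $x_0$, its drift points toward zero unless $a_t\ne\bar a(R_t)$. Considering the last time before $t$ at which $|R|\le\max\{x_0,|R_0|\}$ gives
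$$|R_t|\le C(1+|R_0|+m_t+N_t).\tag{A.5}$$

Let $h:A\to\mathbb R$ satisfy $\sum_a\alpha(a)h(a)=0$. Define $\chi$ by $\chi(0)=0$ and
$$\chi'(x)=-2e^{-J(x)}\int_{-\infty}^x\frac{h(\bar a(u))\,e^{J(u)}}{I(\bar a(u))^2}\,du .$$
The integral over the whole line is zero, and $\bar a$ is constant on each tail. So $\chi'$ is constant on each tail, and hence bounded and Lipschitz. Almost everywhere,
$$\Delta(\bar a)\chi'+\tfrac12I(\bar a)^2\chi''=-h(\bar a).$$
Itô's formula for $\chi(R_t)$ and (A.5) yield
$$\Big|\int_0^th(a_u)\,du\Big|\le C(1+|R_0|+m_t+N_t).\tag{A.6}$$
Taking $h=K(0,\cdot)-K(\theta,\cdot)-\Lambda_\theta$, we obtain
$$\big|L_t(\theta)-L_t(0)-L_0(\theta)+L_0(0)-\Lambda_\theta t\big|\le C(1+|R_0|+m_t+N_t).\tag{A.7}$$

*Parts 1 and 2.* On the event of nonconvergence, $p_t(\{0,1\})\to1$ by Theorem 1. Lemma 3 and the strong law for martingales then give $m_t/t\to0$ and $N_t/t\to0$. Part 1 follows from (A.6). If $\Lambda_\theta>0$, then (A.5) and (A.7) give $p_t(\theta)/p_t(\{0,1\})\to\infty$ on this event, so the event is null.

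*Part 3.* Choose $\epsilon$ with $3C\epsilon<|\Lambda_\theta|$ for all $\theta\notin\{0,1\}$, where $C$ is the constant in (A.7). Take $\delta$ and $k_0$ from Lemma 3. By the exponential martingale inequalities there is $B$, independent of the prior and the strategy, such that with probability at least $1-\eta$, for all integers $k$,
$$N_k\le B+\epsilon k,\qquad m_k\le\sum_{j<k}\mathbb E[m_{j+1}-m_j\mid\mathcal F_j]+B+\epsilon k .$$

Work on this event, and let $|R_0|<1$. Let $\zeta$ be the first integer $k$ with $p_k(\{0,1\})<1-\delta$. For $k\le\zeta$ we have $m_k\le k_0+B+2\epsilon k$. So (A.7) gives
$$L_k(\theta)-L_k(0)\le L_0(\theta)-L_0(0)+C(2+k_0+2B)\qquad(\theta\notin\{0,1\}).$$
If the prior weight outside $\{0,1\}$ is small enough, this forces $\zeta=\infty$. Beliefs then cannot converge to a sink, so by Theorem 1 they do not converge. □

### A.4 Proof of Theorem 3

We use the following result (Minsky (1967), Chapter 14). There is a finite program $\mathcal U$ with two counters and a halting instruction, whose other instructions have one of two forms:

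- add one to counter $i$ and go to $q'$;
- if counter $i$ is positive, subtract one and go to $q'$, and otherwise go to $q''$.

The set $\mathcal H$ of those $N$ for which $\mathcal U$ halts, when started at its first instruction $q_0$ with counters $(N,0)$, is undecidable.

We first build a flow chart that runs $\mathcal U$ despite errors and arbitrary initial data. We then encode it in a model, and finally show that beliefs execute it.

#### The flow chart

The variables are $x=(u,x_1,x_2,y,z)\in\mathbb R^5$: a unit, two counters, a countdown and a budget. Each *label* $\omega$ has a nonzero linear test $f_\omega$ and two *branches* $b=(\omega,\pm)$, selected by the sign of $f_\omega(x)$. A branch applies a linear map $Q_b$ and leads to another label or to the terminal point $\mathsf H$.

The ordinary labels are listed below. Here $q$ ranges over the nonhalting instructions of $\mathcal U$, and $i$ is the counter that $q$ uses. Assignments are made from left to right.

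| Label | Test | Branch $+$ | Branch $-$ |
|---|---|---|---|
| Erase | $y$ | $y\leftarrow y-u$; halve $x_1,x_2$; go to Erase | $x_1\leftarrow x_1+Nu$; $z\leftarrow z+u$; $y\leftarrow y+z$; go to Clock$(q_0)$ |
| Clock$(q)$ | $y$ | $y\leftarrow y-u$; go to Step$(q)$ | $y\leftarrow y+z$; go to Erase |
| Step$(q)$ | $x_i-u/2$ | execute $q$ as if counter $i$ were positive | execute $q$ as if counter $i$ were zero |

To execute $q$, add $u$, $-u$ or $0$ to $x_i$, as $q$ requires. Then go to the Clock label of the next instruction, or to $\mathsf H$ if that instruction is the halting one.

In addition, every jump to an ordinary label passes through a *guard* label placed in front of it. The guard has test $u$ and changes no variable. Its branch $+$ continues, and its branch $-$ leads to $\mathsf H$. Guards and ordinary labels thus alternate.

Every $Q_b$ is rational and invertible, and leaves the coordinate $u$ unchanged. The labels and jumps do not depend on $N$.

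Choose an integer $z^*\ge4$ with $2^{2-z}(N+z+4)\le\frac1{20}$ for all $z\ge z^*-1$. Put $x^*=(1,N,0,z^*,z^*)$, and let $\omega^*$ be the guard of Clock$(q_0)$.

Given $\lambda\ge1$ and $E>0$, an *$E$-run* is a finite or infinite sequence of consecutive branches $b_k=(\omega_k,\pm)$ and vectors $x^k$ such that
$$|x^{k+1}-\lambda Q_{b_k}x^k|\le E(\lambda/2)^k,\qquad \pm f_{\omega_k}(x^k)\ge-E(\lambda/2)^k .$$

**Lemma 4.** *There is $\epsilon>0$ such that every $E$-run with $u(x^0)\ge E/\epsilon$ has the following properties.*

*(i) If $N\in\mathcal H$, the run is finite.*

*(ii) If $N\notin\mathcal H$, $\omega_0=\omega^*$, and $x^0$ is a multiple of $x^*$, the run does not reach $\mathsf H$.*

*Proof.* The increments of $u(x^k)/\lambda^k$ are at most $E2^{-k}$ in absolute value. Let $U$ be its limit, or its last value if the run is finite, and divide $x^k$ by $U\lambda^k$. The result is an execution of the flow chart with $u=1$, in which the assignment and test at step $k$ have errors $O(\epsilon2^{-k})$. Choose $\epsilon$ so that these errors sum to at most $\frac1{20}$. Then all guards are passed.

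The run alternates between two loops: erasure, and simulation (the Clock and Step labels). A simulation that starts with $(x_1,x_2)$ within $\frac1{10}$ of $(N,0)$ follows $\mathcal U$ exactly, because the counters stay within $\frac3{20}$ of their correct values.

Each iteration of either loop lowers $y$ by one, up to the errors, so no loop lasts forever. A loop entered with $y\ge1$ is left with $y\in[-1.1,0.1]$, unless it reaches $\mathsf H$.

At the start of the $j$th simulation, let $z_j$ be the budget and let $Z_j$ be the distance of $(x_1,x_2)$ from $(N,0)$. Suppose the loops are by then being entered with $y\ge1$. Unless $\mathsf H$ is reached, this simulation and the following erasure each make between $z_j-2$ and $z_j+2$ iterations. Hence
$$Z_{j+1}\le2^{2-z_j}(Z_j+N+z_j+3)+\epsilon_j,\tag{A.8}$$
where $\epsilon_j\le\frac1{20}$ is the sum of the errors made in that erasure.

(ii) We have $z_j\ge z^*-1$ throughout, and all loops are entered with $y\ge1$. By (A.8) and induction, $Z_j\le\frac1{10}$ for all $j$. Every simulation is therefore exact, and none halts.

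(i) Suppose that the run is infinite. Then $z_j\to\infty$. A loop entered with $y=y_0$ is left with $y\ge\min\{y_0,-1\}-\frac1{10}$, and each exit adds $z$ to $y$. So eventually all loops are entered with $y\ge1$. Since $\epsilon_j\to0$, (A.8) gives $Z_j\to0$. Late simulations are thus exact and arbitrarily long. One of them reaches $\mathsf H$, a contradiction. □

#### The model

The states are $\mathsf H$, one state $o_\omega$ for each label, and states $(b,1),\dots,(b,22)$ for each branch $b=(\omega,\pm)$. Write $(b,0)=o_\omega$, and call $(b,0),\dots,(b,22)$ the *chain* of $b$.

The intended arrows are $(b,l)\to(b,l+1)$ for $l<22$, and an arrow from $(b,22)$ to $o_{\omega'}$ or $\mathsf H$, according to where $b$ leads. Let $n_0$ be the number of these states. For $n>n_0$, add states whose only arrow goes to $\mathsf H$.

Let $F_i$ consist of $i$ and its successors. The graph has the following property.

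**(P)** If $i\to j$, then $F_i$ contains no successor of $j$.

For a branch $b=(\omega,\pm)$, define vectors $\phi_0,\dots,\phi_{22}\in\mathbb Q^5$ as follows. Put $\phi_0=\pm v_\omega$, where $f_\omega(v_\omega)=2$, and put $\phi_1=\phi_{12}=0$. Let the *first block* $\phi_2,\dots,\phi_{11}$ and the *second block* $\phi_{13},\dots,\phi_{22}$ each list the ten signed coordinate vectors. For $g\in\mathbb R^\Theta$, set
$$X_b(g)=\sum_{m}\phi_m\,g_{(b,m)},\qquad D_\omega(g)=g_{((\omega,-),1)}-g_{((\omega,+),1)},$$
$$\Phi_{b,l}(g)=\sum_{m<l}\phi_m\,g_{(b,m)}+\lambda Q_b\sum_{m>l}\phi_m\,g_{(b,m)} .$$
By raising the coordinates of $g$ in one block, each by at most $|\xi|$, we can add any vector $\xi$ to the sum over that block.

We now build a rational matrix $d$ with rows $d_i$. Start from $d_{ii}=0$, $d_{ij}=-1$ if $i\to j$, and $d_{ij}=4$ otherwise. For each state $i$ that lies on a chain, raise entries of $d_i$ in three steps.

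*Step 1.* For each $b$ with $i=(b,l)$, arrange that $\Phi_{b,l}(d_i)=0$. If $l\le11$, use the second block. This is possible because $Q_b$ is invertible, and the increases are bounded uniformly in $\lambda\ge1$. If $l\ge12$, use the first block, with increases $O(\lambda)$. Put $\xi_i=X_b(d_i)$. For $i=o_\omega$, both branches give $\xi_i=0$.

*Step 2.* For each branch $b'$ whose chain does not contain $i$, use its first block to arrange that $X_{b'}(d_i)=\xi_i$.

*Step 3.* For each label $\omega$, arrange that $D_\omega(d_i)=f_\omega(\xi_i)$ by raising one of the two entries involved. Since $\phi_1=0$, this does not disturb Steps 1 and 2.

Only three rows need a check in Step 3. For $i=o_\omega$, both sides are already zero. For $i=(b,1)$ with $b=(\omega,\pm)$, one of the two entries is diagonal, so the other must equal $\pm f_\omega(\xi_i)$. Step 1 gives $\xi_i=4\phi_0-4(\lambda Q_b)^{-1}\phi_0$. The required entry is therefore $8+O(1/\lambda)$, which exceeds 4 for large $\lambda$.

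For every state $i$ on a chain, and all $b$, $\omega$ and $l$, we now have
$$X_b(d_i)=\xi_i,\quad D_\omega(d_i)=f_\omega(\xi_i),\quad \xi_{o_\omega}=0,\quad \Phi_{b,l}(d_{(b,l)})=0.\tag{A.9}$$
The construction also yields a computable $C_1\ge4$, independent of $\lambda$, such that all entries are at most $C_1\lambda$. Moreover $d_{ij}\le C_1$ if $j$ is $\mathsf H$ or some $o_\omega$, or if $j$ comes after $i$ on a common chain.

Put $C_0=(6C_1)^{23}$. Fix an integer $\lambda$ that is large enough for Step 3 and satisfies
$$(C_0\lambda)^{0.6}\le\lambda/2.\tag{A.10}$$

Choose distinct positive rationals $\gamma_j$ so that, in each row $i$, the numbers $\gamma_jd_{ij}$ are distinct. The off-diagonal entries are nonzero, so this excludes only finitely many hyperplanes. Take a rational $\kappa>\max_j\gamma_j$. The model $\mathcal M_N$ has one action $a^i$ for each state, $\sigma\equiv1$, $\tilde\pi\equiv0$, and
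$$\pi^i(a^i)=\sqrt{2\kappa},\qquad\pi^j(a^i)=-\sqrt{2\kappa+2\gamma_jd_{ij}}\quad(j\ne i).$$
Then $a^i$ is uniquely best in state $i$, and $K(j,a^i)=\kappa+\gamma_jd_{ij}$. So the model is generic, its graph is the intended one, and $\mathsf H$ is its only sink.

Define the *gaps* $g_j(t)=(\max_iL_t(i)-L_t(j))/\gamma_j\ge0$. While $i$ is at the top and $a^i$ is played,
$$dg=d_i\,dt+\nu_i\,dW,\qquad\nu_{ij}=\frac{\pi^i(a^i)-\pi^j(a^i)}{\gamma_j}.$$
For a successor $j$ of $i$, we have $\nu_{ij}=(\sqrt{2\kappa}+\sqrt{2\kappa-2\gamma_j})/\gamma_j$, which is strictly decreasing in $\gamma_j$. Hence
$$D_\omega(\nu_{o_\omega})\ne0.\tag{A.11}$$

#### Beliefs follow the arrows

Write $\ell(t)=\log(2+t)$.

**Lemma 5.** *For each $\eta>0$ there are $G$ and $B$ with the following property. If $i_0$ leads by $G$ at time 0, then with probability at least $1-\eta$:*

*(a) $|W_t-W_s|\le B\ell(t)\sqrt{1+t-s}$ for all $0\le s\le t$.*

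*(b) There are a path $i_0\to i_1\to\cdots$, infinite or ending at $\mathsf H$, and times with $s_0=0$, $s_1\ge1$ and $s_{k+1}\ge2s_k$, such that $g_{i_k}(s_k)=0$ and*
$$\big|g(t)-g(s_k)-(t-s_k)d_{i_k}-(W_t-W_{s_k})\nu_{i_k}\big|\le B\ell(t)^3\quad\text{on }[s_k,s_{k+1}].\tag{A.12}$$

*(c) If the path ends at $\mathsf H$, then $p_t\to\delta_{\mathsf H}$.*

*The same holds conditionally from any integer time, taken as the origin.*

We call such a path, together with its times, an *itinerary*.

*Proof.* Call a time *contested* if no state leads. Take $T$ from Lemma 2 with $D=M$. For large $B'$, the following two statements hold with probability at least $1-\eta$.

**(E1)** Over every interval $[s,t]$, the increments of $W$ and of the martingale part of each $L(j)$ are at most $B'\ell(t)\sqrt{1+t-s}$ in absolute value.

**(E2)** For every state $i$ and integer $k$, the contested times from $k$ until the first time that is not $F_i$-clear can be covered by $B'\ell(k)$ intervals of length $T+1$.

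Statement (E1) follows from the exponential martingale inequality and a union bound over intervals with integer endpoints.

For (E2), consider a contested $F_i$-clear time. The two highest states are within $M$ of the top, so both lie in $F_i$, and one of them is a successor of $i$. By (P) and Lemma 2(ii), with conditional probability at least $c$ the clear stretch has no contested time more than $T+1$ later. The number of intervals needed thus has a geometric tail. A union bound over $i$ and $k$ gives (E2).

The rest of the argument is deterministic. If $i$ leads on $(s,t)$, then by (D) the action is $a^i$ except during the first unit of time. By (E1),
$$g(t)-g(s)=(t-s)d_i+O\big(\ell(t)\sqrt{1+t-s}\big).\tag{A.13}$$

Suppose inductively that $i_k$ leads on $(s_k,t_k)$, that $t_k\le\infty$ is the time at which it loses the lead, and that $t_k\ge\max\{2s_k,t_*\}$. Here $t_*$ is a large constant. For $k=0$ this holds by (E1) if $G$ is large.

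If $t_k<\infty$, then (A.13) gives
$$g_j(t_k)\ge2t_k-o(t_k)\qquad(j\notin F_{i_k}).\tag{A.14}$$
If $i_k=\mathsf H$, this is incompatible with losing the lead. So $t_k=\infty$, and (A.13) gives (c). Otherwise $t_k<\infty$, because the gap of a successor falls at rate one.

Consider the window $[\lfloor t_k\rfloor,t_k+\sqrt{t_k}]$, and write $\ell=\ell(t_k)$. By (A.14) and (E1), the whole window is $F_{i_k}$-clear. Inside it, (A.13) has two consequences.

- An interval that begins at a contested time, and on which $i_k$ leads, has length $O(\ell^2)$. At its start some successor is exactly $M$ behind, and that gap has negative drift.
- An interval that ends at a contested time, and on which a successor of $i_k$ leads, has length $O(\ell^2)$. By (P), the gaps of all other states in $F_{i_k}$ have positive drift, yet one of those states ends exactly $M$ behind.

Let $s_{k+1}\ge t_k$ be the last contested time in the window. These two facts and (E2) give $s_{k+1}-t_k=O(\ell^3)$. A single state $i_{k+1}$ leads for the rest of the window, which has length at least $\sqrt{t_k}/2$. By the first fact, $i_{k+1}$ is a successor of $i_k$.

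Suppose that it loses the lead at a time $t_{k+1}<2s_{k+1}$. Since $t_{k+1}-s_{k+1}\ge\sqrt{t_k}/2$, (A.13) shows that the gaps of its nonsuccessors have grown. Its successors lie outside $F_{i_k}$ by (P). By (A.14) and (A.13), their gaps are still at least $t_k-o(t_k)$. So the lead is not lost, a contradiction. This completes the induction.

Finally, $dg=d_{i_k}dt+\nu_{i_k}dW$ holds exactly on $[s_k+1,t_k]$. The rest of $[s_k,s_{k+1}]$ consists of two intervals, of lengths $1$ and $O(\ell^3)$. So (E1) gives (A.12). □

An arbitrary prior may encode a unit $u$ that is no larger than the noise. The guards deal with this case.

**Lemma 6.** *For each $B_0>0$ there are $G,c>0$ with the following property. Suppose that at an integer time $k$ the state $o_\omega$ of a guard leads by $G$. Let $\tau$ be the smaller of the gaps of its two successors. If $D_\omega(g(k))\le B_0\sqrt\tau$, then beliefs converge with conditional probability at least $c$.*

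*Proof.* Take $k$ as the origin, and put $\beta=D_\omega(\nu_{o_\omega})$. By (A.11), the event $\beta W_\tau\le-(B_0+1)\sqrt\tau$ has a probability $2c>0$ that does not depend on $\tau$. Intersect it with the event of Lemma 5 for $\eta=c$.

At $s_1$ the smaller of the two gaps is zero. So (A.12) gives $s_1=\tau+O(\tau^{0.6})$, and then Lemma 5(a) gives $W_{s_1}-W_\tau=o(\sqrt\tau)$. Therefore
$$D_\omega(g(s_1))=D_\omega(g(0))+\beta W_\tau+o(\sqrt\tau)<0$$
when $G$, and hence $\tau$, is large. The itinerary thus takes the branch $-$ and ends at $\mathsf H$. □

#### Itineraries are runs

For $S\ge1$, put
$$\psi_S(t)=S^{0.1}t^{0.4}+S^{-0.1}t^{0.6},\qquad Y_S=\sup_{t>0}\frac{|W_t|}{\psi_S(t)} .$$
By the law of the iterated logarithm, $Y_S$ is finite. By Brownian scaling, its law does not depend on $S$.

Fix an itinerary that starts on a chain, and let $i(t)=i_k$ on $[s_k,s_{k+1})$. Fix any branch $b_0$. Up to the arrival at $\mathsf H$, if there is one, define
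$$x(t)=X_{b_0}(g(0))+\int_0^t\xi_{i(s)}\,ds .$$
Let $\Gamma$ be the largest of the initial discrepancies $|X_b(g(0))-x(0)|$ and $|D_\omega(g(0))-f_\omega(x(0))|$.

Let $\rho_0<\rho_1<\cdots$ be the times $s_l$ at which the itinerary enters $\mathsf H$ or some $o_\omega$. *Round $k$* is the interval $[\rho_k,\rho_{k+1}]$, during which one chain is traversed.

Suppose that $Y_S\le B_1$, $|g(0)|\le S$ and $\Gamma\le\sqrt S$, with $S$ large. The constants in $O(\cdot)$ below may depend on the model, $B$ and $B_1$, but not on $S$.

The times $s_k$ grow at least geometrically, so summing (A.12) gives
$$g(t)=g(0)+\int_0^td_{i(s)}\,ds+O(\psi_S(t))\qquad(t\ge1).\tag{A.15}$$
By (A.9), for all $b$ and $\omega$,
$$|X_b(g(t))-x(t)|+|D_\omega(g(t))-f_\omega(x(t))|=O\big(\sqrt S+\psi_S(t)\big).\tag{A.16}$$

**Lemma 7.** *Under these assumptions, $\rho_{k+1}\le C_0\lambda\max\{\rho_k,S\}$. If $\rho_{k_0}\le(C_0\lambda)^2S$, then the branches traversed from round $k_0$ on, with $x^k=x(\rho_{k_0+k})$, form an $E$-run with $E=O(\sqrt S)$.*

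*Proof.* For large $S$, the error in (A.15) is at most $(t+S)/2$. Let $[s_l,s_{l+1}]$ lie in round $k$, and put $j=i_{l+1}$. The bounds on the entries of $d$ give
$$0=g_j(s_{l+1})\le S+C_1\lambda\rho_k+C_1(s_l-\rho_k)-(s_{l+1}-s_l)+\tfrac12(s_{l+1}+S).$$
Hence $s_{l+1}\le3C_1(\lambda\max\{\rho_k,S\}+s_l)$. Iterating over the 23 steps of the round proves the first assertion.

Let round $k$ traverse the chain of $b=(\omega,\pm)$. Write $\approx$ for equality up to $O(\sqrt S+\psi_S(\rho_{k+1}))$. We follow the quantities $\Phi_{b,l}(g)$ along the chain.

- At $\rho_k$ the gap of $o_\omega$ is zero, so $\Phi_{b,0}(g)=\lambda Q_bX_b(g)$.
- While the itinerary is at $(b,l)$, the quantity $\Phi_{b,l}(g)$ is constant and $g_{(b,l)}$ is zero, both up to $\approx$. This follows from (A.9) and (A.15).
- When it moves to $(b,l+1)$, the gaps of both states are $\approx0$, so $\Phi_{b,l}(g)\approx\Phi_{b,l+1}(g)$.
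- At $\rho_{k+1}$ we have $\Phi_{b,22}(g)\approx X_b(g)$.

Together with (A.16), these give $x(\rho_{k+1})\approx\lambda Q_bx(\rho_k)$.

When the itinerary enters $(b,1)$, the gap of that state is zero, so $\pm D_\omega(g)\ge0$. Since $\xi_{o_\omega}=0$, the vector $x$ still equals $x(\rho_k)$ at that time. By (A.16), $\pm f_\omega(x(\rho_k))\ge0$ up to an error of the same order.

Finally, $\rho_{k_0+k+1}\le(C_0\lambda)^{k+3}S$. So the errors in round $k_0+k$ are $O(\sqrt S\,(C_0\lambda)^{0.6k})$. By (A.10), this is $O(\sqrt S\,(\lambda/2)^k)$. □

#### The case $N\notin\mathcal H$

Start from the vector that is zero at $o_{\omega^*}$ and one elsewhere. Raise entries as in Steps 2 and 3 to obtain $g^*$ with $X_b(g^*)=x^*$ for all $b$ and $D_\omega(g^*)=f_\omega(x^*)$ for all $\omega$. Take the prior for which $g(0)=Sg^*/|g^*|$. Then $\Gamma=0$, and $x(0)=Sx^*/|g^*|$.

Choose $B_1$ with $\mathbb P(Y_S>B_1)\le\eta/2$, and apply Lemma 5 with $\eta/2$. For large $S$, with probability at least $1-\eta$, there is an itinerary from $o_{\omega^*}$ and $Y_S\le B_1$.

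By Lemma 7, this itinerary is an $E$-run with $E=O(\sqrt S)$, while $u(x^0)=S/|g^*|$. For large $S$, Lemma 4(ii) shows that it never reaches $\mathsf H$. So states other than $\mathsf H$ are at the top at arbitrarily late times. By part 1 of Theorem 1, beliefs do not converge on this event. By part 2, they converge with positive probability.

#### The case $N\in\mathcal H$

Take any prior. Apply Lemma 2(i) to a state at the top, and then Lemma 5 with $\eta=\frac12$. At every integer time, the conditional probability that an itinerary starts at some integer time is then at least a fixed positive constant. By Lévy's law, one starts almost surely.

By Fatou's lemma, $\mathbb P(\liminf_SY_S>B_1)\le\mathbb P(Y_1>B_1)$, where $S$ runs through the integers. So $\liminf_SY_S<\infty$ almost surely, simultaneously for all integer time origins.

Suppose that nonconvergence has positive probability. Fix a nonconvergent outcome at which these almost sure statements hold and at which $\mathbb P(\text{convergence}\mid\mathcal F_k)\to0$. Move the time origin to the start of an itinerary. By Lemma 5(c), the itinerary is infinite.

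Consider the indices $l$ for which $i_l=o_\omega$ with $\omega$ a guard, and put $k_l=\lfloor(s_l+s_{l+1})/2\rfloor$. Both $k_l-s_l$ and $s_{l+1}-k_l$ are at least $s_{l+1}/4-1$. Apply (A.12) forward from $s_l$ for the nonsuccessors of $o_\omega$, and backward from $s_{l+1}$ for its successors. For large $l$, every state other than $o_\omega$ then has gap at least $k_l/5$ at time $k_l$. The conditional probability of convergence tends to zero, so Lemma 6, applied for each integer $B_0$, forces
$$D_\omega(g(k_l))/\sqrt{k_l}\to+\infty.\tag{A.17}$$

Now choose $B_1$ and a sequence $S\to\infty$ along which $Y_S\le B_1$. Since $g(0)$ and $\Gamma$ are fixed, Lemma 7 applies for large $S$. Guards occur in every other round. So some guard round $k_0$ begins in $(S,(C_0\lambda)^2S]$ and ends by $(C_0\lambda)^3S$.

The test of a guard is $u$, and $x$ is constant while the itinerary is at $o_\omega$. So (A.16) and (A.17) give
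$$u(x(\rho_{k_0}))/\sqrt S\to\infty .$$
By Lemma 7, the rounds from $k_0$ on form an infinite $E$-run with $E=O(\sqrt S)$. For large $S$, this contradicts Lemma 4(i). Hence beliefs converge almost surely.

The model $\mathcal M_N$ is computable from $N$, and admissible strategies exist by Lemma 1. An algorithm that decided almost sure convergence from every prior would therefore decide membership in $\mathcal H$. □
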